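# How Many Environments Make Juntas Learnable?

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-junta on $n$ bits is determined by $2^{O(k)}\log n$ random examples, yet all known algorithms for the uniform distribution take time $n^{\Omega(k)}$. Arpe and Mossel showed that examples from $t$ product distributions with separated biases reduce the exponent to $k/t$, so that $k$ environments remove it. We prove that this trade-off is optimal for worst-case separated biases, assuming the uniform problem is hard. The proof wraps a uniform instance in a multi-environment sampler that never sees the relevant variables.

We then show that well-chosen environments do exponentially better. There are $t$ explicit biases in $[1/4,3/4]$ from which every $k$-junta is learnable in time $2^{O(k)}k^{O(k/t)}n\log n$. Hence $\lceil\log k\rceil$ environments give time $\mathrm{poly}(n,2^k)$. A matching unconditional lower bound shows that statistical query algorithms need $\Omega(\log k)$ environments, whatever the biases.

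## 1 Introduction

Learning a junta, a Boolean function of $k$ unknown coordinates out of $n$, is the basic model of learning with irrelevant features (Blum & Langley, 1997). Under the uniform distribution, progress has improved only the constant in the exponent of $n^{\Theta(k)}$ (Mossel et al., 2004; Valiant, 2015).

Observing the same function in several environments helps. Given $t\le k$ product distributions whose biases are bounded away from $0$ and $1$ and separated by $\gamma$, Arpe & Mossel (2010) learn every $k$-junta in time
$$n^{k/t}\,\mathrm{poly}(n,2^k,\gamma^{-k}).$$
With $k$ evenly spaced biases this reads $k^{O(k)}\mathrm{poly}(n)$. Their theorem leaves two questions. Is the exponent $k/t$ optimal? How few distributions can give time $\mathrm{poly}(n,2^k)$?

We answer the first with an idea of Zhou et al. (2026), who prove hardness of invariant subspace recovery by building a samplable multi-environment instance around a hard sparse primitive. Their wrapper appends one environment-dependent coordinate. Here every coordinate must shift, including the hidden ones. We therefore encode each bit of the primitive by a block, using a Boolean function that is balanced in all environments at once.

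The second answer comes from asking when such an encoding can exist. The mean of a Boolean function is an *integer* polynomial in the bias. A correlation that vanishes at an algebraic bias therefore vanishes at all its Galois conjugates. If one conjugate lies in $(0,1/k)$, where some relevant variable is always correlated with the label, the junta cannot hide at the moderate biases either. No example is ever drawn at the small conjugate.

| Biases | Cost of learning all $k$-juntas | Reference |
|---|---|---|
| any $t$ separated | time $n^{k/t}\mathrm{poly}(n,2^k,\gamma^{-k})$ suffices | Arpe & Mossel |
| worst $t$ separated | time $n^{\Omega(k/t)}$ is needed (conditional) | Theorem 3.5(a) |
| $t\le k^{1/5}$ random | superpolynomial at $k=\lfloor\log n\rfloor$ (conditional) | Theorem 3.5(b) |
| any $t\le c\log k$ moderate | efficient statistical queries need tolerance $k^{-\Omega(k/t)}$ | Theorem 4.4 |
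| $t$ conjugate | time $2^{O(k)}k^{O(k/t)}n\log n$ suffices | Theorem 5.3 |

Our contributions are a reduction showing that the Arpe–Mossel exponent is tight, a lower bound valid for every choice of biases, and an algorithm that meets it. In particular, a single explicit bias achieves the running time that the earlier bound gives with $k$ environments.

## 2 Problem Formulation

Logarithms are base 2. Let $\mu_p$ be the law of i.i.d. Bernoulli$(p)$ bits.

**Definition 2.1 (Multi-Environment Junta Instance).** A *design* is a tuple of known biases $(p_1,\dots,p_t)$. The target is a function $f:\{0,1\}^n\to\{0,1\}$ depending on at most $k$ coordinates. Environment $e$ supplies independent examples $(x,f(x))$ with $x\sim\mu_{p_e}$.

**Definition 2.2 (Spread Designs).** Put
$$\xi_e=\frac14+\frac{2e-1}{4t},\qquad I_e=\Big[\xi_e-\frac1{8t},\ \xi_e+\frac1{8t}\Big].$$
A design is *spread* if $p_e\in I_e$ for every $e$. Its biases then lie in $[1/4,3/4]$ and have separation $\gamma\ge1/(4t)$, the best possible order.

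**Definition 2.3 (Statistical Queries).** A statistical query (SQ) algorithm with tolerance $\tau$ (Kearns, 1998) submits an environment $e$ and a function $\psi(x,y)\in[-1,1]$. It receives $\mathbb E_{\mu_{p_e}}\psi(x,f(x))$ up to an adversarial error of at most $\tau$.

**Goal.** An algorithm *learns $k$-juntas from a design* if it identifies every $k$-junta with probability at least $2/3$. As in Arpe & Mossel (2010), the design is fixed first and the target may depend on it.

**Notation.** A function $g$ of $w$ bits has mean
$$P_g(x)=\mathbb E_{\mu_x}g=\sum_{j=0}^wN_jx^j(1-x)^{w-j},\tag{1}$$
where $N_j$ counts its accepted strings of weight $j$. All integers $0\le N_j\le\binom wj$ can occur. For a polynomial $U$, the norm $\|U\|$ is the sum of the absolute values of its coefficients. It is submultiplicative and bounds $|U|$ on $[0,1]$.

## 3 The Computational–Statistical Gap

### 3.1 The Sparse Primitive

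**Hypothesis 3.1 (Uniform Junta Hardness).** There is $c_0>0$ such that, for every sufficiently large fixed $s$, no randomized algorithm learns $s$-juntas on $n_0$ uniform bits in time $O(n_0^{c_0s})$.

Only Theorem 3.5 uses this hypothesis.

### 3.2 Embedding into Biased Environments

Call $g:\{0,1\}^w\to\{0,1\}$ a *common extractor with error* $\varepsilon<1/2$ if $|P_g(p_e)-1/2|\le\varepsilon$ for all $e$.

**Construction 3.2 (Samplable Wrapper).** Take a uniform example $(z,f_0(z))$ with $z\in\{0,1\}^{n_0}$. To serve environment $e$, replace each $z_j$ by an independent $w$-bit block $x^{(j)}$, drawn from $\mu_{p_e}$ conditioned on $g(x^{(j)})=z_j$. Keep the label.

**Lemma 3.3 (Valid Instance).** *If $f_0$ is an $s$-junta, all environments are labeled by the same $sw$-junta*
$$f(x)=f_0\big(g(x^{(1)}),\dots,g(x^{(n_0)})\big).$$
*The law of $x$ is within $n_0\varepsilon$ of $\mu_{p_e}$ in total variation.*

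Indeed, a true block and a simulated block mix the same two conditional laws, with weights differing by at most $\varepsilon$. One recovers $f_0$ from $f$ by fixing a preimage of $0$ and a preimage of $1$ under $g$.

**Lemma 3.4 (Short Common Extractors).**

(a) *For every $t$, some spread design has a common extractor with $w=30t$ and error $0$.*

(b) *Let $t\le k^{1/5}$ and draw the biases independently and uniformly from $[1/4,3/4]$. With probability $1-o(1)$ as $k\to\infty$, a common extractor with $w\le k^{0.97}$ and error $2^{-\Omega(k^{1.01})}$ can be found in time $2^{o(k)}$.*

### 3.3 Few Examples, Long Computations

Under any bias in $[1/4,3/4]$, distinct $k$-juntas disagree with probability at least $4^{-2k}$. There are at most $n^k2^{2^k}$ of them, so exhaustive search succeeds with $2^{O(k)}\log n$ examples from one environment.

**Theorem 3.5 (Computational Hardness).** *Assume Hypothesis 3.1. There are constants $c,C>0$ for which the following hold.*

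(a) *For every $t$ there is a spread design such that, for each fixed $k\ge Ct$, no algorithm learns $k$-juntas from it in time $O(n^{ck/t})$.*

(b) *Let $k=\lfloor\log n\rfloor$ and $t\le k^{1/5}$. No polynomial-time algorithm learns $k$-juntas, for all large $n$, from at least half of the designs in $[1/4,3/4]^t$.*

Proofs for this section are in Appendix B.2.

## 4 Limits for Every Design

The wrapper is not available for all designs. At bias $1/3$, for example, every $w$-bit extractor has error at least $3^{-w}/2$. A weaker property suffices against statistical queries and can always be arranged.

### 4.1 Hardness via Immunity

**Definition 4.1 (Immunity).** A function is *$(s,\varepsilon)$-immune* for a design if, in every environment, conditioning on the values of any $s$ or fewer coordinates changes its mean by at most $\varepsilon$.

**Lemma 4.2 (Query Bound).** *Suppose a Boolean function of $k$ bits is $(s,\varepsilon)$-immune, with $s<k$, and has mean within $1/50$ of $1/2$ in every environment. Let $3\varepsilon\le\tau\le1/7$ and $N=(n/k^2)^{s+1}\ge400t$. An SQ algorithm with tolerance $\tau$ needs at least $\tau^2N/8$ queries to learn $k$-juntas. This holds even if its hypothesis need only have error at most $1/3$ in one environment.*

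The parity of $s$ disjoint copies of the extractor in Lemma 3.4(a) is $(s-1,0)$-immune. Thus Theorem 3.5(a) also has an unconditional SQ counterpart.

### 4.2 The Best Possible Tolerance

**Proposition 4.3 (Immune Functions Always Exist).** *For each $\alpha\in(0,1/2]$ there is $c\in(0,1)$ with the following property. For all large $k$, all $t\le c\log k$ and every design in $[\alpha,1-\alpha]^t$, some Boolean function of $k$ bits is $(\lfloor k^{1/4}\rfloor,\ k^{-ck/t}/3)$-immune and has mean $1/2+o(1)$ in every environment.*

**Theorem 4.4 (Universal Lower Bound).** *In the setting of Proposition 4.3, let $n\ge2^k$. An SQ algorithm with tolerance at least $k^{-ck/t}$ needs at least $n^{k^{1/5}}$ queries to learn $k$-juntas, even to error $1/3$ in one environment.*

Proofs for this section are in Appendices B.3 and B.4.

## 5 Tractability Conditions

Throughout this section, $1\le t\le k$ and $8\le k\le n$.

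**Lemma 5.1 (Conjugate Designs).** *One can compute in time $\mathrm{poly}(k)$ a polynomial $R\in\mathbb Z[x]$ of degree $t+1$, irreducible over $\mathbb Q$, such that:*

- *its leading coefficient satisfies $0<L\le129k\cdot32^t$;*
- *it has a root $\theta_0\in(0,1/k)$ and a root $\theta_e\in I_e$ for each $e=1,\dots,t$.*

We call $(\theta_1,\dots,\theta_t)$ the *conjugate design*. Define
$$D_i(p)=\mathbb E_{\mu_p}[f\mid x_i=1]-\mathbb E_{\mu_p}[f\mid x_i=0],\qquad\eta=(2^{13}k^{1/t})^{-k}.$$

**Lemma 5.2 (Uniform Correlation Margin).** *Every nonconstant $k$-junta has a coordinate $i$ and an environment $e\in\{1,\dots,t\}$ with $|D_i(\theta_e)|\ge\eta$.*

**Theorem 5.3 (Learning from Few Environments).** *From any design in $[1/4,3/4]^t$ that is coordinatewise within $\eta/(16k)$ of the conjugate design, $k$-juntas are learnable in time*
$$2^{O(k)}k^{O(k/t)}\,n\log n.$$
*The algorithm can be run with $2^{O(k)}n$ statistical queries of tolerance $2^{-O(k)}k^{-k/t}$.*

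For $t\le c\log k$ this tolerance is $k^{-O(k/t)}$, matching Theorem 4.4 up to the constant in the exponent.

**Corollary 5.4 (Phase Transition in the Number of Environments).** *There are $\lceil\log k\rceil$ biases, each of $O(k)$ bits, from which $k$-juntas are learnable in time $2^{O(k)}n\log n$. Conversely, suppose an SQ algorithm learns $k$-juntas on $n=2^k$ bits with query count and inverse tolerance $\mathrm{poly}(n,2^k)$. Then its design has $\Omega(\log k)$ biases, even if they may lie anywhere in $[0,1]$.*

**Remark 5.5 (Separation does not determine difficulty).** The hard design of Theorem 3.5(a) and the conjugate design are both spread. At $t=\lceil\log k\rceil$, the first requires time $n^{\Omega(k/\log k)}$ under Hypothesis 3.1. The second permits time nearly linear in $n$.

Proofs for this section are in Appendix B.5.

**Related Work.** The closest result is that of Arpe & Mossel (2010). We know of no earlier matching lower bound in their model, or $\mathrm{poly}(n,2^k)$-time algorithm using logarithmically many biases. Mossel et al. (2004) observed that generic biases make first-order correlations nonzero. If the target is fixed *before* the distribution is randomized, one distribution already suffices (Hellerstein et al., 2009; Kalai et al., 2009; Cornacchia et al., 2025). Theorem 3.5(b) shows that this order of quantifiers matters. Gu et al. (2025) and Zhou et al. (2026) prove multi-environment hardness for invariant prediction and invariant subspaces, and do not treat juntas.

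## 6 Conclusion

With worst-case separated biases, $t$ environments reduce the exponent of junta learning to order $k/t$ and no further, unless the uniform problem admits faster algorithms. With well-chosen biases, $O(\log k)$ environments give polynomial time, and statistical query algorithms can do with no fewer.

**Limitations.** The lower bound for all designs covers SQ algorithms only. The bounds for general algorithms are conditional, and the exponent $1/5$ for random designs is not optimized. Conjugate designs depend on $k$, and our guarantee requires their biases to be set with exponential precision.

## A Overview of Appendix

Appendix B.1 proves three polynomial lemmas, and the remaining subsections follow the order of the main text. Several ingredients are classical:

- Exact simulation with a specially chosen algebraic coin appears in Feldman et al. (1993).
- Lemma B.2 is Dirichlet's pigeonhole argument.
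- Lemma 4.2 follows the correlation method of Blum et al. (1994).
- Lemma B.4 combines the pairing of von Neumann (1951) with the resilient functions of Chor et al. (1985).
- The product over conjugates in Lemma 5.2 is Liouville's argument, used in a similar way by Garsia (1962).

## B Complete Proofs

### B.1 Polynomial Tools

**Lemma B.1 (Grid).** *At the two endpoints of each $I_e$, the polynomial $\omega(x)=\prod_{j=1}^t(x-\xi_j)$ has opposite signs and absolute value at least $32^{-t}$.*

*Proof.* The interval contains exactly one root, which is simple. At an endpoint,
$$|\omega|\ge\tfrac14(\tfrac34)^{t-1}(2t)^{-t}(e-1)!\,(t-e)!.$$
Now use $(e-1)!\,(t-e)!\ge t!/(t2^{t-1})\ge4^{1-t}(t/3)^t$. ∎

**Lemma B.2 (A Small Integer Polynomial).** *Let $x_1,\dots,x_t\in[\alpha,1]$ and let $A\ge1$ be an integer. Put $C_\alpha=2+\lceil\log(1/\alpha)\rceil$ and $h=(A+C_\alpha)t$. Some $R\in\mathbb Z[x]$ satisfies*
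$$\deg R<h,\qquad\|R\|\le4^h,\qquad R(0)\ne0,\qquad|R(x_e)|\le2^{-Ah}\ \text{ for all }e.$$

*Proof.* More than $2^{h^2}$ polynomials of degree below $h$ have coefficients in $\{0,\dots,2^h\}$. Their value vectors lie in $[0,4^h]^t$. Cut each side into $2^{h^2/t}$ equal parts. Two polynomials share a cell, and their difference has absolute value at most $2^{-Ah}\alpha^h$ at every $x_e$. Divide it by the largest power of $x$ dividing it. ∎

**Lemma B.3 (Expansion in Base $R$).** *Let $\Pi$ be monic of degree $v\ge1$, with all roots in an interval $I\subseteq[0,1]$. Let $R\in\mathbb Z[x]$ satisfy $\deg R<h$, $\|R\|\le4^h$, and $|R|\ge\delta>0$ at those roots. Let $\varphi$ be real on $I$, and analytic with $|\varphi|\le Y$ within complex distance $\rho\le1$ of $I$.*

*For every $J\ge1$ there are $Q\in\mathbb Z[x]$ and $F\in\mathbb R[x]$ with $\deg Q<v+Jh$, $\deg F<v$, $\|F\|\le v$ and*
$$\|Q\|\le(2/\rho)^vY+J4^{hJ}\Gamma,\qquad\Gamma=2^{3hv^2}\delta^{-v},$$
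*such that $\varphi-Q-R^JF$ vanishes at each root of $\Pi$ to at least its multiplicity.*

*Proof.* Let $W_0$ be the Hermite interpolant of $\varphi$ at the roots. By Cauchy's estimate, divided differences of order $j$ are at most $Y\rho^{-j}$ in absolute value. Newton's formula gives $\|W_0\|\le(2/\rho)^vY$.

Work in $\mathbb R[x]/(\Pi)$ with the monomial basis. Multiplication by $x$ has $\ell_1$ operator norm at most $2^v$, so multiplication by $R$ has norm at most $2^{3hv}$. Its determinant is the product of the values of $R$ at the roots, which has absolute value at least $\delta^v$. By Cramer's rule and Hadamard's inequality, whenever $\|F\|\le v$ the solution of $RW\equiv F$ satisfies
$$\|W\|\le v^22^{3hv(v-1)}\delta^{-v}\le\Gamma.$$

Write $W_j=Z_j+F_j$, where $Z_j$ rounds each coefficient toward zero, and define $W_{j+1}$ by $RW_{j+1}\equiv F_j$. Then $W_0\equiv\sum_{j=0}^JZ_jR^j+R^JF_J$. Take $Q=\sum_{j=0}^JZ_jR^j$ and $F=F_J$. ∎

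### B.2 Proofs of Lemma 3.4 and Theorem 3.5

*Proof of Lemma 3.4(a).* Let $w=30t$. The function $\Psi(b)=\frac12\big(1+\prod_{e=1}^t(b_e-\xi_e)\big)$ maps $\{0,1\}^w$ into $[0,1]$ and has mean $(1+\omega(x))/2$ under $\mu_x$. In (1), let $N_j$ be the integer nearest to the sum of $\Psi$ over strings of weight $j$. On $[1/4,3/4]$,
$$|2P_g-1-\omega|\le(w+1)(3/4)^w<32^{-t}.$$
By Lemma B.1, $P_g-1/2$ has a root $p_e$ in each $I_e$. ∎

*Proof of Lemma 3.4(b).* Set $A=\lceil k^{0.04}\rceil$, $h=(A+4)t=O(k^{0.24})$ and $\delta=2^{-4h^3}$.

A nonzero integer polynomial of degree below $h$ can have absolute value below $2\delta$ only within $(2\delta)^{1/h}$ of a root. At most $2^{3h^2}$ such polynomials have norm at most $4^h$. Hence, with probability $1-O(th2^{-h^2})$, all of them have absolute value at least $2\delta$ at every bias.

Round the biases to $k^2$ bits. This preserves the lower bound $\delta$ and changes the mean of any function of at most $k$ bits by at most $k2^{-k^2}$. Find $R$ as in Lemma B.2, with $\alpha=1/4$, by exhaustive search.

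Let $w$ be the largest power of two not exceeding $k^{0.97}$. Put $\ell=w/64$, $a=(w-\ell)/2$ and $J=\lfloor\ell/(2h)\rfloor$. Apply Lemma B.3 to $\Pi=\prod_e(x-p_e)$ and
$$\varphi(x)=\frac{x^w+(1-x)^w}{2\,(x(1-x))^a}.$$
Within distance $1/1000$ of $[1/4,3/4]$ we have $|\varphi|\le(751/249)^{w/2}\le2^{0.8w}$. Also $\log\Gamma=O(k^{0.92})=o(w)$. Thus $\deg Q\le\ell$ and $2^\ell\|Q\|\le2^{0.9w}$ for large $k$.

Since $w$ is a power of two, $\binom wj$ is even for $0<j<w$. Start from $N_j=\frac12\binom wj$ for these $j$, and $N_0=N_w=0$. Adding $(x(1-x))^aQ$ to the polynomial (1) changes only the $N_j$ with $|j-w/2|\le w/128$, by integers of size at most $2^\ell\|Q\|$. In this range $\binom wj\ge2^{0.99w}$, so the result is $P_g$ for a Boolean $g$. Finally,
$$|P_g(p_e)-\tfrac12|\le|Q(p_e)-\varphi(p_e)|\le t2^{-AhJ}=2^{-\Omega(k^{1.01})}.$$
All steps, including tabulating $g$, take time $2^{o(k)}$. ∎

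*Proof of Theorem 3.5.* For (a), use the design of Lemma 3.4(a) and let $s=\lfloor k/(30t)\rfloor\ge k/(60t)$. The extractor and its algebraic biases are fixed. Each example can therefore be simulated in time $n_0\,\mathrm{polylog}\,n_0$ with negligible error. By Lemma 3.3, a learner with time $O(n^{ck/t})$ learns uniform $s$-juntas in time $O(n_0^{60cs+2})$. For $c=c_0/120$ and $C$ large, this contradicts Hypothesis 3.1.

For (b), fix any $s$ and put $n=n_0^2$. Draw a random design, build the extractor of Lemma 3.4(b), and apply Construction 3.2. Pad each example to $n$ coordinates with fresh $p_e$-biased bits. For large $n$ we have $sw\le k$, and the total simulation error over polynomially many examples is $n^{O(1)}2^{-\Omega(k^{1.01})}=o(1)$.

A polynomial-time learner therefore recovers $f_0$ with probability at least $1/3-o(1)$. Trying every $t\le k^{1/5}$ if necessary, we obtain a running-time exponent independent of $s$. This contradicts the hypothesis for large $s$.

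In both parts, repetition and validation on fresh uniform examples raise the success probability to $2/3$. ∎

### B.3 Proof of Proposition 4.3

For a sequence $a=(a_0,\dots,a_r)$, write
$$B_a(x)=\sum_Ma_M\binom rMx^M(1-x)^{r-M},$$
and call $a$ its *Bernstein coefficients* in degree $r$.

**Lemma B.4 (From Fractional to Boolean).** *Let $1\le s\le m$ and $a_0,\dots,a_{m+1}\in[0,1]$. Suppose $a_M=0$ for $M<20s$, and $2^{\lfloor M/2\rfloor}a_M\in\mathbb Z$ for all $M$. Then some Boolean $f$ on $2(m+1)$ bits has the following properties for all $p\in(0,1)$, with $q=2p(1-p)$. Its mean under $\mu_p$ is $B_a(q)$, and fixing at most $s$ coordinates changes this mean by at most $2\max_{1\le j\le s}|B_a^{(j)}(q)|$.*

*Proof.* For $M\ge20s$, choose a linear map $\mathbb F_2^M\to\mathbb F_2^{\lfloor M/2\rfloor}$ such that every nonempty sum of outputs involves more than $s$ inputs. A random map works with positive probability, because $2^{-M/2}\sum_{j\le M/20}\binom Mj<1$. Its output stays uniform when any $s$ inputs are fixed and the rest are uniform.

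Group the bits into $m+1$ pairs, and call a pair *mixed* if its bits differ. If $M\ge20s$ pairs are mixed, apply the map to their first bits. Accept when the output, read as an integer, is below $2^{\lfloor M/2\rfloor}a_M$. If $M<20s$, reject.

Pairs are mixed independently with probability $q$, and given this pattern the first bits of mixed pairs are uniform. So, given the pattern and the values of any $s$ pairs, the mean of $f$ is $a_M$.

Let $\Phi$ be the multilinear extension of $b\mapsto a_{|b|}$. Given $s$ pairs with mixedness indicators $b_1,\dots,b_s$, the mean of $f$ is $\Phi(b_1,\dots,b_s,q,\dots,q)$. By symmetry, each partial derivative of $\Phi$ in $j$ distinct variables at $(q,\dots,q)$ equals $B_a^{(j)}(q)/\big(j!\binom{m+1}j\big)$. Taylor expansion and $\sum_{j\ge1}1/j!<2$ finish the proof. ∎

We now construct the increments $d_M=a_{M+1}-a_M$, for which $B_a'=(m+1)B_d$. They will consist of one step of height about $1/2$ and an exponentially small correction. All asymptotic estimates below are uniform over designs, with $\alpha$ fixed.

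**Parameters.** Put
$$m=\lfloor k/2\rfloor-1,\quad s=\lfloor k^{1/4}\rfloor,\quad\sigma=\lceil k^{0.31}\rceil,\quad m_0=\lceil k^{1/2}\rceil,\quad\delta=2^{-k^{0.7}}.$$
Let $q_e=2p_e(1-p_e)\in[\alpha,1/2]$ and $A=\lfloor\log k/(100t)\rfloor-C_\alpha$. By taking $c$ small we may assume that $A\ge\log k/(200t)$ and that $A$ exceeds any prescribed constant.

Apply Lemma B.2 to the $q_e$ to obtain $R$, with $h\le(\log k)/100$. Set $G=R^\sigma$ and $\ell_0=h\sigma$. Then $\|G\|=2^{o(k)}$.

**The step.** Write $R=\sum_ir_ix^i(1-x)^{h-i}$. The $r_i$ are integers, $r_0\ne0$, and $\sum_i|r_i|\le8^h$. Likewise $G=\sum_iG_ix^i(1-x)^{\ell_0-i}$, where $\sum_iG_iz^i=(\sum_ir_iz^i)^\sigma$. For $0\le i\le\ell_0$ define
$$u_i=\frac{G_i}{G_0}\cdot\frac{\binom m{m_0}}{\binom m{m_0+i}}=\frac{G_i}{G_0}\prod_{j=1}^i\frac{m_0+j}{m-m_0-j+1}.$$
Then $u_0=1$. Each factor in the product is at most $2m_0/m$, and $8^h\le k^{0.03}$. Therefore
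$$\sum_{i\ge1}|u_i|\le(1+8^h\cdot2m_0/m)^\sigma-1=o(1).$$

The $u_i$ have a common denominator $\Lambda_0\le(4k)^{\ell_0}=2^{o(m_0)}$. Let $\kappa$ be the multiple of $\Lambda_02^{-\lfloor m_0/2\rfloor}$ nearest to $1/2$, so that $\kappa=1/2+o(1)$. Define $d^{(1)}_{m_0+i}=\kappa u_i$, with all other entries zero. These entries lie in $2^{-\lfloor m_0/2\rfloor}\mathbb Z$, and
$$B_{d^{(1)}}=GT,\qquad T(x)=\frac\kappa{G_0}\binom m{m_0}x^{m_0}(1-x)^{m-m_0-\ell_0}.$$

**Admissible corrections.** Let $\ell=\lfloor\beta m\rfloor$ and $\Lambda=\binom m\ell\operatorname{lcm}(1,\dots,\ell)$. Since $\operatorname{lcm}(1,\dots,\ell)\le3^\ell$ (Hanson, 1972), we can fix $\beta=\beta(\alpha)\in(0,1/2)$ so that $2^\ell\Lambda\le2^{\alpha m/16}$. Put
$$\nu=\Lambda2^{-\lfloor\alpha m/8\rfloor},\qquad K(x)=\Pr[\mathrm{Bin}(m-\ell,x)\ge\alpha m/4].$$
Thus $\nu2^\ell=2^{-\Omega(k)}$.

Any $H\in\mathbb Z[x]$ of degree at most $\ell$ can be written as $\sum_iH_ix^i(1-x)^{\ell-i}$, with integers $|H_i|\le\binom\ell i\|H\|$. The $M$-th Bernstein coefficient of $HK$ in degree $m$ is
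$$\sum_{i:\,M-i\ge\alpha m/4}\frac{H_i}{\binom\ell i}\cdot\frac{\binom Mi\binom{m-M}{\ell-i}}{\binom m\ell}.$$
It vanishes for $M<\alpha m/4$ and has absolute value at most $\|H\|$. It lies in $\Lambda^{-1}\mathbb Z$, because $\binom\ell i$ divides $\operatorname{lcm}(1,\dots,\ell)$. Consequently the $M$-th coefficient of $\nu HK$ always lies in $2^{-\lfloor M/2\rfloor}\mathbb Z$.

**Choosing the correction.** Call $q_e$ *far* if $|R(q_e)|\ge\delta$, and *near* otherwise. If no point is far, take $Q=0$. Otherwise let $\Pi$ be the product of $(x-q)^s$ over the distinct far points. Its degree is $v\le ts$, so $\Gamma=2^{o(k)}$ in Lemma B.3.

Let $z$ be within distance $\rho=\alpha^2/16$ of some $x\in[\alpha,1/2]$. Then $|z|\le x(1+\rho/\alpha)$ and $|1-z|\le(1-x)(1+\rho/\alpha)$. Chernoff's bound gives
$$|1-K(z)|\le\exp\big(-\tfrac\alpha8(m-\ell)\big)(1+\rho/\alpha)^{m-\ell}\le\tfrac12.$$
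Also
$$|T(z)|\le k^{m_0}(1-\alpha/2)^{m-m_0-\ell_0}=2^{-\Omega(k)}.$$

Apply Lemma B.3 to $\varphi=-T/(\nu K)$ with $J=\lfloor\ell/(2h)\rfloor$. It yields $Q$ and $F$ with $\deg(GQ)\le\ell_0+v+\ell/2\le\ell$ and
$$\nu\|Q\|\le(2/\rho)^v2^{-\Omega(k)}+\nu J2^\ell\Gamma=2^{-\Omega(k)}.$$

Let $d^{(2)}$ be the degree-$m$ Bernstein coefficients of $\nu GQK$. Each has absolute value $2^{-\Omega(k)}$. Set $d=d^{(1)}+d^{(2)}$ and $a_M=\sum_{i<M}d_i$. Then $a_M=0$ for $M\le m_0$, and $a_M=1/2+o(1)$ uniformly for $M>m_0$. Since $m_0\ge20s$ and the increments have the required denominators, Lemma B.4 applies. Its function has mean $1/2+o(1)$ in every environment.

**Flatness at the biases.** We have
$$B_d=R^\sigma(T+\nu KQ)=\nu GK(Q-\varphi).$$
At a far point, the derivatives of $B_d$ of order below $s$ therefore equal those of $-R^J\nu GKF$. Since $\|K\|\le3^m$, both $T+\nu KQ$ and $\nu GKF$ have norm at most $2^k$.

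Consider either product, written as $R^bU$ with $b\in\{\sigma,J\}$. Its degree is at most $k$, and $b\ge s$. Its $j$-th derivative is $R^{b-j}U_j$, where $U_0=U$ and
$$U_{j+1}=RU_j'+(b-j)R'U_j.$$
Hence $\|U_j\|\le(2k4^h)^s\|U\|\le2^{k+o(k)}$ for $j<s$.

At a far point, $|R|^{J-s}\le2^{-Ah(J-s)}\le2^{-\beta Ak/5}$. At a near point, $|R|^{\sigma-s}\le2^{-k^{1.01}/2}\le2^{-\beta Ak/5}$. So in every environment,
$$2\max_{1\le j\le s}|B_a^{(j)}(q_e)|\le\tfrac13\,2^{2k-\beta Ak/5}.$$
Take $c$ small enough that $A\ge20/\beta$ and $c\le\beta/2000$. The right side is then at most $\frac132^{-\beta Ak/10}\le\frac13k^{-ck/t}$. Lemma B.4 gives the claimed immunity. ∎

### B.4 Proofs of Lemma 4.2 and Theorem 4.4

*Proof of Lemma 4.2.* A random $k$-set meets a fixed one in more than $s$ points with probability at most $(k^2/n)^{s+1}$. A maximal family of $k$-sets with pairwise intersections at most $s$ therefore has at least $N$ members. For each member $S$, let $f_S$ be the immune function placed on $S$.

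Fix an environment, let $\bar f$ be the common mean, and put $F_S=f_S-\bar f$. For $S\ne S'$, the functions $F_S$ and $F_{S'}$ are independent given their shared coordinates. Immunity gives $|\mathbb EF_SF_{S'}|\le\varepsilon^2$, while $\mathbb EF_S^2\le1/4$.

Suppose $|\phi|\le2$ and $b$ members satisfy $|\mathbb E\phi F_S|>\tau$. Applying Cauchy–Schwarz to their signed sum gives $b^2\tau^2\le b+4b^2\varepsilon^2$. Hence
$$b\le2/\tau^2.\tag{2}$$

Fix the algorithm's random coins. Answer each query $\psi$ as if the label were Bernoulli$(\bar f)$ and independent of $x$. For target $f_S$, the error of this answer is $|\mathbb E\phi F_S|$ with $\phi=\psi(\cdot,1)-\psi(\cdot,0)$. By (2), a transcript of $u$ queries is legal for all but $2u/\tau^2$ members.

If the resulting hypothesis $H$ has error at most $1/3$ for $f_S$ in some environment, then in that environment
$$\mathbb E(2H-1)F_S\ge\tfrac12\big(\tfrac13-\tfrac1{25}\big)>\tfrac17.$$
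By (2) with threshold $1/7$, this holds for at most $98t$ members in total. The success probability for a random member is thus at most $(2u/\tau^2+98t)/N$. This is below $1/2$ if $u<\tau^2N/8$. ∎

*Proof of Theorem 4.4.* It suffices to treat $\tau=k^{-ck/t}$. Apply Lemma 4.2 to the function of Proposition 4.3. For $n\ge2^k$ and large $k$, we have $N\ge n^{k^{1/4}/2}$ and $\tau^2\ge n^{-2\log k}$. Hence $\tau^2N/8\ge n^{k^{1/5}}$. ∎

### B.5 Proofs for Section 5

*Proof of Lemma 5.1.* Start from
$$R_*(x)=128k\cdot32^t\Big(x-\frac1{2k}\Big)\omega(x).$$
At $0$ and $1/k$ it has opposite signs and absolute value at least $64\cdot4^t$. By Lemma B.1, at the endpoints of each $I_e$ it has opposite signs and absolute value at least $16k$.

Add $1$ to the leading coefficient. Round the constant term to the nearest integer congruent to $2$ modulo $4$, and every other coefficient to the nearest even integer. The result $R$ is irreducible by Eisenstein's criterion at $2$. On $[0,3/4]$ we have $|R-R_*|\le2\sum_{j\ge0}(3/4)^j=8$, so all $t+1$ sign changes survive. ∎

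*Proof of Lemma 5.2.* Regard $f$ as a function of $k$ bits. Complementing it if necessary, assume $f(0)=0$, so that $N_0=0$ in (1). For $j\ge1$, the term $x^j(1-x)^{k-j}$ has positive derivative on $(0,1/k)$. Hence $P_f'(\theta_0)>0$. The chain rule gives $P_f'=\sum_iD_i$, so $D_i(\theta_0)\ne0$ for some $i$.

This $D_i$ is an integer polynomial of degree below $k$, and $|D_i|\le1$ on $[0,1]$. Since $R$ is irreducible and does not divide $D_i$, their resultant is a nonzero integer. Therefore
$$1\le L^{\deg D_i}\prod_{e=0}^t|D_i(\theta_e)|\le L^k\max_{1\le e\le t}|D_i(\theta_e)|^t.$$
The claim follows from $L^{1/t}\le2^{13}k^{1/t}$. ∎

*Proof of Theorem 5.3.* We use the standard restriction procedure (Mossel et al., 2004). Maintain a set $S$ of relevant variables, initially empty. For every assignment to $S$, every $i\notin S$ and every environment, estimate $D_i(p_e)$ for the restricted function to within $\eta/4$. If some estimate exceeds $\eta/2$ in absolute value, add that $i$ to $S$ and repeat.

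Irrelevant coordinates have $D_i=0$ and are never added. If some restriction is nonconstant, Lemma 5.2 applies to it. Since $|D_i'|\le2k$ on $[0,1]$, some $|D_i(p_e)|$ is at least $7\eta/8$, and a variable is added. After at most $k$ additions every restriction is constant, and the truth table can be read from the examples.

Each conditioning event has probability at least $4^{-k-1}$. While $S$ contains only relevant variables, at most $2nt3^k$ conditional means can be requested. By Chernoff's and Hoeffding's bounds, $O(4^k\eta^{-2}(k+\log n))$ examples per environment estimate them all to within $\eta/8$, with probability at least $2/3$. Each round takes one pass over the data, which gives the running time.

The conditioning probabilities are known, so statistical queries of tolerance $4^{-k-1}\eta/8$ provide the same estimates. ∎

*Proof of Corollary 5.4.* For the upper bound, take $t=\lceil\log k\rceil$. Then $\eta\ge2^{-14k}$, and the conjugate design can be rounded to $O(k)$ bits.

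For the lower bound, let $n=2^k$ and suppose the query count and inverse tolerance are at most $2^{2Ck}$, with $C\ge1$. Put $k'=\lfloor k/3\rfloor$ and $\alpha=2^{-8C}$. Consider the targets
$$x_1\cdots x_{k'}\,(1-x_{k'+1})\cdots(1-x_{2k'})\,f(x_{2k'+1},\dots,x_n),$$
where $f$ is a $k'$-junta.

Under a bias outside $[\alpha,1-\alpha]$, the label is $1$ with probability at most $\alpha^{k'}\le2^{-2Ck-1}$ for large $k$. Queries to such an environment can be answered as if the label were always $0$. Under any other bias, averaging over the first $2k'$ coordinates turns a query about the target into a query about $f$.

The algorithm therefore learns $k'$-juntas on $n-2k'\ge2^{k'}$ bits from at most $t$ biases in $[\alpha,1-\alpha]$, adding one if none remain. If $t\le c'\log k$ for a sufficiently small $c'=c'(C)$, its tolerance is at least $(k')^{-ck'/t}$. Theorem 4.4 then requires $(n-2k')^{(k')^{1/5}}$ queries. This exceeds $2^{2Ck}$ for large $k$, a contradiction. ∎
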